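# LEARNING ARBITRARY DISTRIBUTIONS FROM REPLICATES WITH UNKNOWN OFFSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown law on $\mathbb R^d$ is sampled in $N$ groups of $R$ replicates, and each group is displaced by its own unknown offset. We determine how accurately the law can be learned up to translation, in halfspace distance, with no assumptions on it. The answer has three levels. The exact distribution of replicate differences identifies the law to within order $1/R$ in every dimension. Estimation cannot reach this accuracy in high dimension: as $N\to\infty$, the minimax risk has order $\min\{1,\log(2+d/R)/R\}$. For every $N$ between roughly $d^2$ and $e^{\sqrt d}$, the risk has order $\min\{1,\sqrt{\log d/R}\}$. We also construct confidence sets of diameter $(1+o(1))\sqrt{2\log d/R}$ and prove that the constant is optimal. The dimension-dependent lower bounds hold even when the law is known up to reflection.

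## 1 INTRODUCTION

Many instruments report a vector of totals on top of a baseline that changes between batches. An expression assay, for example, has a separate batch effect for every gene. Replicates from one batch share their baseline, so differences between them carry information about the response law. Recovering that law is a nonparametric version of the incidental-parameter problem (Neyman & Scott, 1948).

Anonymous (2026) studies this problem for scalar, heavy-tailed responses. Their estimator fits shape from pairs and selects orientation from triples. It needs no moments, but assumes a family that pair spectra identify up to reflection. This leaves a basic design question. If nothing is assumed about the law, how many replicates must share each offset?

Without offsets, the empirical measure estimates all halfspace probabilities with error $O(\sqrt{d/(NR)})$, and only the total sample size matters. We show that with offsets the group size must grow with the dimension. The obstruction is not a failure of identification. The laws in our dimension-dependent lower bounds are all identified by three replicates.

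The difficulty is geometric. Each one-dimensional projection can be learned up to a shift, but all these shifts must come from one vector. By Helly's theorem, an inconsistency involves at most $d+1$ directions. To detect it at all, a group must be able to hit $d+1$ prescribed slabs. To detect it quickly, a typical group must be representative in all $d+1$ directions.

**Contributions.** We give matching bounds for identification, for learning with unlimited groups, and for learning with polynomially many groups (Section 2). We construct an alignment-based confidence set with the optimal constant and extend it to conditional laws (Section 3). We prove an assumption-free stability theorem for replicate contrasts (Section 4). We obtain the matching lower bounds from pairs of reflected laws (Section 5).

## 2 LEARNING FROM SHIFTED REPLICATES

### 2.1 OBSERVATIONS AND TARGET

We observe

$$Z_n^{(r)}=M_n+S_n^{(r)},\qquad n=1,\dots,N,\quad r=1,\dots,R. \tag{1}$$

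The $S_n^{(r)}$ are independent draws from an arbitrary law $Q$ on $\mathbb R^d$, and the offsets $M_n\in\mathbb R^d$ are arbitrary. When a measurement sums several units, $Q$ is the law of the unshifted total.

A translation of $Q$ can be absorbed by the offsets. We therefore use the loss

$$\operatorname{dist}(P,Q)=\inf_{a\in\mathbb R^d}\ \sup_{H}\,|P(H+a)-Q(H)|, \tag{2}$$

where $H$ ranges over open and closed halfspaces. This is the largest Kolmogorov distance between projections after one common translation. It requires no moments and no choice of scale. The minimax risk is

$$\mathsf{Risk}(N,R,d)=\inf_{\widehat Q}\ \sup_{Q,\,M_1,\dots,M_N}\mathbb E\operatorname{dist}(\widehat Q,Q).$$

It is nonincreasing in $N$, and we write $\mathsf{Risk}(\infty,R,d)$ for its limit.

The *difference law* of $Q$ is the law of $(S^{(r)}-S^{(1)})_{r\le R}$. The identification radius $\mathsf{Id}(R,d)$ is the supremum of $\operatorname{dist}(P,Q)$ over pairs with the same difference law.

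Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such constants.

### 2.2 THREE REPLICATE THRESHOLDS

**Theorem 1 (Distribution-free recovery).** *For all $d,R\ge1$:*

*(a) $\mathsf{Id}(R,d)\asymp 1/R$.*

*(b) With unlimited groups,*
$$\mathsf{Risk}(\infty,R,d)\asymp\min\Big\{1,\frac{\log(2+d/R)}{R}\Big\}.$$

*(c) If $Cd^2\log(2dR)\le N\le e^{\sqrt d}$, then*
$$\mathsf{Risk}(N,R,d)\asymp\min\Big\{1,\sqrt{\frac{\log d}{R}}\Big\}.$$

Table 1 restates the theorem as a design rule. Part (c) says that increasing the number of groups from about $d^2$ to $e^{\sqrt d}$ improves the worst-case error by at most a constant factor.

Table 1: **Replicates per offset that are necessary and sufficient for a small error $\varepsilon$.**

| Goal | Order of $R$ |
|---|---|
| Identification from the exact difference law | $1/\varepsilon$ |
| Uniform learning with some finite $N$ | $\log(2+d\varepsilon)/\varepsilon$ |
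| Uniform learning with $N$ as in part (c) | $(\log d)/\varepsilon^2$ |

## 3 CONSENSUS ALIGNMENT

Individual offsets cannot in general be estimated accurately when $R\ll d$. We instead look for an alignment under which, on each halfspace, almost all groups agree with one law.

### 3.1 COMPATIBLE LAWS

Let $\mu_n$ be the empirical measure of group $n$, and set

$$\alpha=\frac1{2(d+1)},\qquad \Delta=\sqrt{\frac{2\log(8d+8)}{R}}.$$

Call a law $P$ *compatible* if there are $m_1,\dots,m_N\in\mathbb R^d$ such that

$$\#\{n:\mu_n(H+m_n)>P(H)+\Delta/2\}<\alpha N\quad\text{for every halfspace }H. \tag{3}$$

Taking complements gives the same bound for deviations below $P(H)-\Delta/2$.

**Algorithm 1** Consensus alignment

1. Form the empirical measure of every group.
2. Report the set of compatible laws as a confidence set.
3. Return any compatible law as the estimate, or a point mass if there is none.

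Selections here and in Section 4 can be made measurable. By the uniform convergence theorem of Vapnik & Chervonenkis (1971), candidates may be restricted to laws with a fixed large number of atoms, at an arbitrarily small cost in tolerance. The selection problem is then semialgebraic.

### 3.2 A SHARP CONFIDENCE SET

**Theorem 2 (Optimal diameter).**

*(i) Any two compatible laws are within distance $\Delta$. If $N\ge Cd\{d\log(2dR)+\log(1/\delta)\}$, the true law is compatible with probability at least $1-\delta$.*

*(ii) Fix $\gamma\in(0,1)$. Let $d\to\infty$, $R/\log d\to\infty$ and $N\le\exp(d^\gamma)$. Suppose a confidence set has coverage at least $0.9$ for all laws and offsets. Then, for some law and offsets, its diameter is at least $(1-\gamma)\sqrt{2\log d/R}$ with probability at least $0.8-o(1)$.*

For example, if $N=d^3$ and $\log d\ll R\le d$, the optimal diameter is $(1+o(1))\sqrt{2\log d/R}$.

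*Proof of the diameter bound in (i).* Let $P$ and $P'$ be compatible through $(m_n)$ and $(m_n')$, and put $e_n=m_n'-m_n$. The centerpoint theorem (Matoušek, 2002) gives a point $a$ such that every closed halfspace containing $a$ contains at least $N/(d+1)=2\alpha N$ of the $e_n$.

Let $H$ have outer normal $\theta$. At least $2\alpha N$ indices satisfy $\langle\theta,e_n\rangle\ge\langle\theta,a\rangle$, and for these $H+a+m_n\subset H+m_n'$. By Equation (3), at least one of them also satisfies the two outer inequalities in

$$P(H+a)-\frac\Delta2\le\mu_n(H+a+m_n)\le\mu_n(H+m_n')\le P'(H)+\frac\Delta2.$$

Applying this to the complement of $H$ gives $|P(H+a)-P'(H)|\le\Delta$. □

Appendix A proves coverage, and Section 5 proves (ii). Taking $\delta=R^{-1/2}$ gives the upper bound in Theorem 1(c).

### 3.3 POOLING ACROSS COVARIATES

The groups need not have exactly the same law.

**Corollary 3 (Conditional laws).** *Suppose group $n$ has law $Q_{x_n}$, where $\operatorname{dist}(Q_{x_n},Q_x)<\eta$, and $N$ is as in Theorem 2(i). Replace $\Delta/2$ by $\Delta/2+\eta$ in Equation (3). With probability at least $1-\delta$, the estimate is within $\Delta+2\eta$ of $Q_x$.*

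A conditional law that is continuous in $x$ can thus be estimated from the groups nearest to $x$. The proof is in Appendix A.

## 4 SPECTRAL RECOVERY WITH UNLIMITED GROUPS

A *contrast* is a linear form $L(z_1,\dots,z_R)=\sum_r\langle v_r,z_r\rangle$ with $\sum_r v_r=0$. Let $\mathcal A$ consist of all intersections of at most $2R+1$ events $\{L\le u\}$, and define

$$D(P,Q)=\sup_{A\in\mathcal A}|P^{\otimes R}(A)-Q^{\otimes R}(A)|.$$

**Theorem 4 (Stability of contrasts).** *There is a universal $C_0$ with the following properties for every $\varepsilon\in(0,1/2)$ and all laws $P,Q$ on $\mathbb R^d$.*

*(i) If $R\ge C_0/\varepsilon$ and $D(P,Q)=0$, then $\operatorname{dist}(P,Q)\le C_0\varepsilon$.*

*(ii) If $R\ge C_0\varepsilon^{-1}\log(2+d\varepsilon)$, there is $\delta>0$, depending only on $(\varepsilon,R,d)$, such that $D(P,Q)\le\delta$ implies $\operatorname{dist}(P,Q)\le C_0\varepsilon$.*

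Appendix B gives the proof. A sumset inequality first carries phase across the gaps of each projected spectrum, using $O(1/\varepsilon)$ replicates. A covering argument then shows that the resulting shifts fit together.

*Proof of the upper bounds in Theorem 1(a,b).* The bounds are trivial when the values of $\varepsilon$ below are at least $1/2$. For (a), take $\varepsilon=C_0/R$.

For (b), choose $\widehat Q$ to minimize, within $1/N$,

$$\sup_{A\in\mathcal A}\Big|\widehat Q^{\otimes R}(A)-\frac1N\sum_n\mathbf 1\{(Z_n^{(1)},\dots,Z_n^{(R)})\in A\}\Big|.$$

Offsets do not affect these events, and $\mathcal A$ has finite VC dimension. Hence $D(\widehat Q,Q)\to0$ in probability, uniformly over laws and offsets.

Put $y=d/R$ and $\varepsilon=C_1\log(2+y)/R$. Since $\log(2+d\varepsilon)\le\log C_1+2\log(2+y)$, Theorem 4(ii) applies for a large universal $C_1$. □

## 5 REFLECTION PAIRS AND LOWER BOUNDS

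### 5.1 REDUCTION TO AN ORIENTATION TEST

**Lemma 5 (Two-point bound).** *Suppose the difference laws of $P$ and $Q$ are within $\tau$ in total variation. Draw the offsets independently and uniformly from a cube. As the cube grows, the two data laws are within $N\tau+o(1)$ in total variation. Consequently,*

$$\mathsf{Risk}(N,R,d)\ge\tfrac12(1-N\tau)\operatorname{dist}(P,Q).$$

*Proof.* Given the responses, $Z_n^{(1)}$ is uniform on a translate of the cube. The joint law of $Z_n^{(1)}$ and the differences therefore approaches, in total variation, the product of the uniform law and the difference law. This proves the first claim. The losses of any estimate under $P$ and $Q$ sum to at least $\operatorname{dist}(P,Q)$. Integrating against the minimum of the two data laws proves the second. □

Let $K$ be a symmetric random vector in $\mathbb R^{d-1}$ and let $\xi$ be an independent uniform sign. For $\ell\in\mathbb R^{d-1}$ and $b>0$, define

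$$Q_\pm=\text{law of }\big(K,\ \xi(\langle\ell,K\rangle\pm b)\big). \tag{4}$$

Then $Q_-$ is the reflection of $Q_+$ through the origin. For independent copies $K^{(r)}$, let $\tau$ be the total variation distance between the two laws of

$$\Big((K^{(r)}-K^{(1)})_{r\le R},\ \langle\ell,K^{(1)}\rangle\pm b\Big). \tag{5}$$

**Lemma 6 (Separated reflections).** *The difference laws of $Q_+$ and $Q_-$ are within $\tau$. If $\tau\le1/2$, $p\le1/4$, and every coordinate of $K$ has an atom of mass at least $p$, then $\operatorname{dist}(Q_+,Q_-)\ge p$.*

*Proof.* Under both laws, the differences are the same function of the vector (5) and the independent signs. This gives the first claim.

Translate $Q_-$ by $(a,a')\in\mathbb R^{d-1}\times\mathbb R$. If some $a_i\ne0$, coordinate $i$ gives Kolmogorov distance at least $p$. Indeed, its distribution function satisfies $F(x)-F(x-|a_i|)\ge p$ at the atom $x$.

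Suppose $a=0$. Both laws are invariant under changing the sign of the last coordinate, so we may assume $a'\le0$. Put $V=\langle\ell,K\rangle$. The halfspace $\{(k,y):y-\langle\ell,k\rangle\ge b\}$ has probability $\frac12+\frac12\Pr(V\le-b)$ under $Q_+$. Under the translate of $Q_-$, its probability is at most $\frac12\Pr(V\le0)$. Since $\Pr(-b<V\le b)\le\tau$, the gap is at least $(1-\tau)/2\ge p$. □

### 5.2 TWO OBSTRUCTIONS

**Proposition 7 (Missed atoms).** *If $d>8R$, one can choose $K$ and $\ell$ so that every coordinate of $K$ has an atom of mass at least $c\min\{1,\log(2+d/R)/R\}$, and $\tau\le b\sqrt R$ for all $b>0$.*

**Proposition 8 (Confused atoms).** *For $d\ge2$ and $0<p\le1/4$, one can choose $K,\ell,b$ so that every coordinate of $K$ has an atom of mass $p$, and*

$$\tau\le Ce^{-cd\omega},\qquad \omega=(1-p^2)^{R/2}e^{-\sqrt R\,\operatorname{artanh}p}. \tag{6}$$

In the first construction, every group misses the atom of some coordinate. In the second, a group cannot tell neighbouring atoms apart in many coordinates, and a subset sum hides $b$. Appendix C proves both propositions and the bound $\mathsf{Id}(R,d)\ge1/(2R)$.

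*Proof of the remaining lower bounds.* For Theorem 1(b) with $d>8R$, combine Proposition 7 with Lemmas 5 and 6, and let $b\to0$. For $d\le8R$, use the identification bound and Lemma 5 with $\tau=0$.

For Theorem 1(c), take $p=\frac14\min\{1,\sqrt{\log d/R}\}$. Then

$$-\log\omega\le Rp^2+2p\sqrt R\le2Rp^2+1\le\tfrac18\log d+1.$$

Thus $N\tau\le C\exp(\sqrt d-cd^{7/8})\le1/2$ for large $d$, and the risk is at least $p/4$. The hypothesis of (c) forces $d$ to be large once its constant is large.

For Theorem 2(ii), take $p=(1-\gamma)\sqrt{2\log d/R}$, which tends to zero. Then $d\omega=d^{2\gamma-\gamma^2-o(1)}$, so $N\tau\to0$. With the random offsets of Lemma 5, the confidence set contains both $Q_+$ and $Q_-$ with probability at least $0.8-o(1)$ under $Q_+$. The same holds for some fixed offsets. □

Both constructions have exponential moments. Triples determine a characteristic function near the origin up to a linear phase (Appendix B.3). By analyticity, they identify each of these laws up to translation among all laws.

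The lower bounds also apply to learning a unit law from sums of $k$ independent units, with $kR$ in place of $R$. This is because $R$ such totals can be simulated from $kR$ single-unit replicates.

## 6 RELATED WORK

**Replicates with unknown locations.** Reconstructing a law from its differences is the classical problem of the additive type (Kagan et al., 1973). Kagan & Klebanov (1976) and Klebanov (1979) give stability estimates for scalar laws. Kotlarski (1967), Li & Vuong (1998) and Hall & Yao (2003) treat repeated measurements under conditions on characteristic functions. Our observation model and the orientation test come from Anonymous (2026). We know of no earlier distribution-free minimax rate for this model.

**Invariant reconstruction.** Jaming & Kolountzakis (2003) show that spectral gaps obstruct exact reconstruction from higher correlations. Our $1/(2R)$ example uses that mechanism. Little et al. (2026) prove quantitative bispectrum inversion in $\mathbb R^d$ for compactly supported signals with two-sided polynomial bounds on the Fourier transform. Theorem 4 needs neither condition. Lemma 11 is a standard form of linearity testing (Blum et al., 1993), a viewpoint that Burudgunte et al. (2026) apply to bispectra.

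**Batches and discrete geometry.** Learning from untrusted batches allows a minority of batches to be arbitrary (Qiao & Valiant, 2018; Jain & Orlitsky, 2020). Here every batch is displaced. Centerpoints and Helly numbers have been used in private and proper learning (Beimel et al., 2019; Bousquet et al., 2020). We use the greedy covering argument of Lovász (1975) and a standard set system with no small transversal. Proposition 8 adapts the second-moment analysis of random subset sums (Impagliazzo & Naor, 1996).

## 7 CONCLUSION

Under unknown offsets, identification, uniform learning and learning with polynomially many groups require three different numbers of replicates. All three are now determined up to constants.

The results are statistical: we give no efficient algorithm, no explicit $N$ in Theorem 1(b), and no proof that about $d^2$ groups are needed in Theorem 1(c). The upper bounds concern the law of one measurement. Passing from a sum to its units requires further assumptions even without offsets (Duval & Kappus, 2016).

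## A COVERAGE OF THE CONFIDENCE SET

Take $P=Q$ and $m_n=M_n$, and let $x_H$ be the count in Equation (3). By Hoeffding's inequality, each group contributes with probability at most $e^{-R\Delta^2/2}=\alpha/4$.

Let $y_H$ be the count for an independent copy of the data. Markov's inequality gives $\Pr(y_H\le\alpha N/2)\ge1/2$ for every $H$. Therefore

$$\Pr(\exists H:x_H\ge\alpha N)\le2\Pr(\exists H:x_H\ge\alpha N,\ y_H\le\alpha N/2).$$

Halfspaces have VC dimension $d+1$, so they cut out at most $(2NR+1)^{d+1}$ subsets of the $2NR$ unshifted responses. The threshold for a group's count has at most $R+1$ relevant values. Hence at most $(R+1)(2NR+1)^{d+1}$ patterns of contributing groups occur.

Swap each group with its copy independently with probability $1/2$. For a fixed pattern, $s=x_H+y_H$ is unchanged, and $x_H-y_H$ is a sum of at most $s$ independent signs. The event above requires $s\ge\alpha N$ and $x_H-y_H\ge s/3$, which has probability at most $e^{-s/18}$. The failure probability is thus at most

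$$2(R+1)(2NR+1)^{d+1}\exp\Big(-\frac{N}{36(d+1)}\Big).$$

This is at most $\delta$ under the stated condition on $N$, which proves Theorem 2(i).

For Corollary 3, choose $m_n$ so that the recentred law of group $n$ is within $\eta$ of $Q_x$ on every halfspace. The enlarged tolerance preserves the Hoeffding bound. The swapping argument uses only independence between groups, so $Q_x$ is compatible with probability at least $1-\delta$. The diameter proof now gives $\Delta+2\eta$. □

## B PROOF OF CONTRAST STABILITY

### B.1 CONVENTIONS AND SPECTRAL TOOLS

Fix $\varepsilon,R,d$, and consider an arbitrary sequence of pairs $(P,Q)$ with $D(P,Q)\to0$. We suppress the sequence index, on which all other objects may depend. The characteristic functions of $P$ and $Q$ are $\varphi$ and $\psi$.

We write $f\approx g$ when the $L^2$ distance on the indicated bounded set tends to zero. The phrases *bounded* and *bounded below* allow positive constants depending on $(\varepsilon,R,d)$. Constants in $O(\cdot)$ are universal. Because the sequence is arbitrary, each conclusion holds uniformly over families of pairs that satisfy its hypotheses with a common vanishing bound on $D$.

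For a law on $\mathbb R$, put $\kappa_P(h)=\sup_xP([x,x+h])$. The supremum is attained. We use Esseen's inequality in the form

$$\kappa_P(1)\le2\int_{-1}^1|\varphi(t)|\,dt. \tag{7}$$

It follows by integrating translates of $\int_{-1}^1(1-|t|)e^{itx}dt$, which is nonnegative and exceeds $1/2$ for $|x|\le1/2$.

**Lemma 9 (Contrasts control spectra).** *Let $L=(L_1,\dots,L_q)$ be contrasts with $q\le R$. Let $A$ be the whole space or an event $\{L_0\le u\}$ for a contrast $L_0$. On every fixed bounded set of $t\in\mathbb R^q$,*

$$\mathbb E_P[e^{i\langle t,L\rangle}\mathbf 1_A]\approx\mathbb E_Q[e^{i\langle t,L\rangle}\mathbf 1_A],$$

*uniformly in the contrasts and in $u$.*

*Proof.* By rescaling $L$, it suffices to treat $[-1,1]^q$. Let $\nu$ be the difference of the two measures $\Pr(L\in\cdot\,,A)$, and set $g(x)=\nu(x+[-1,1]^q)$. Then $\|g\|_\infty\le D(P,Q)$ and $\|g\|_1\le2^{q+1}$, so $\|g\|_2\to0$. Its Fourier transform is $\widehat\nu(t)\prod_j(2\sin t_j/t_j)$, and the product is at least one on the cube. Plancherel's theorem finishes the proof. □

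In particular, suppose at most $R$ frequencies $v_r(t)$ depend linearly on $t\in\mathbb R^q$ and sum to zero. Then

$$\prod_r\varphi(v_r(t))\approx\prod_r\psi(v_r(t)). \tag{8}$$

**Lemma 10 (Small phase slope).** *Let $0\le w\le1$, with $\int_{-1}^1w$ bounded below. If $w(t)(e^{i\beta t}-1)\approx0$ on $[-1,1]$, then $\beta\to0$.*

*Proof.* If $|\beta|\ge\beta_0>0$, the set where $|e^{i\beta t}-1|\le\eta$ has measure $O(\eta(1+1/\beta_0))$ in $[-1,1]$. For a small fixed $\eta$, it carries at most half of $\int w$. Then $\int w|e^{i\beta t}-1|\ge\frac\eta2\int w$, which does not tend to zero. □

**Lemma 11 (Approximate characters).** *Let $v$ be bounded, with $|v|^2\approx1$ on $[-2,2]$ and $v(s)v(t)\approx v(s+t)$ on $[-1,1]^2$. Then $v(t)\approx e^{ibt}$ on $[-1,1]$ for some real $b$.*

*Proof.* Put $v_0=v\mathbf 1_{[-1,1]}$. The hypotheses give $\int(v_0*v_0)\bar v\to4$. Since $\|v_0*v_0\|_2\le\|\widehat v_0\|_\infty\|v_0\|_2$, the norm $\|\widehat v_0\|_\infty$ is bounded below. After multiplying $v$ by a character, we may assume that $I=\int_{-1}^1v$ has modulus bounded below.

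Integrating the hypothesis in $s$ gives $v(t)\approx I^{-1}\int_{t-1}^{t+1}v$. The right side is bounded and uniformly Lipschitz. Every subsequence therefore has a further subsequence along which $v$ converges in $L^2[-1,1]$ to a continuous function. The limit has modulus one and is multiplicative whenever $s,t,s+t\in[-1,1]$, so it is a character. Thus the distance from $v$ to the set of characters tends to zero. □

We also use a Pollard-type sumset inequality (Tao, 2017, Corollary 1.2). On a circle with Haar probability measure $\mu$, measurable sets $A,A'$ satisfy

$$\mu\{\mathbf 1_A*\mathbf 1_{A'}\ge\eta^2\}\ge\min\{\mu(A)+\mu(A'),1\}-2\eta \tag{9}$$

whenever $0<\eta<\min\{\mu(A),\mu(A')\}$.

### B.2 RECOVERY IN ONE DIRECTION

**Lemma 12 (Scalar recovery).** *Let $P,Q$ be laws on $\mathbb R$ with distribution functions $F,G$. Suppose $D(P,Q)\to0$, $\kappa_P(1)=\varepsilon$ and $R\ge9\lceil32/\varepsilon\rceil$. Then there are real $b$ such that*

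*(i) $\psi(Tt)\approx e^{ibTt}\varphi(Tt)$ on $[-1,1]$, uniformly in $T\in(0,1]$;*

*(ii) $\sup_u|F(u-b)-G(u)|\le C\varepsilon+o(1)$.*

*Proof.* The first two steps use only $\kappa_P(1)\ge\varepsilon$.

**Filling spectral gaps.** Put $\lambda=\varepsilon/16$ and $m=\lceil2/\lambda\rceil$. By Equation (7), the set $\{t\in[0,1]:|\varphi(t)|\ge2\lambda\}$ has measure at least $2\lambda$. Choose subsets $A,B$ of it, each of measure $\lambda$, with $A$ to the left of $B$.

Fix $x\in B$, so that $\lambda\le x\le1$. On the circle $\mathbb R/x\mathbb Z$, the set $A$ has Haar measure at least $\lambda$. Define $A_1=A$ and $A_{j+1}=\{\mathbf 1_A*\mathbf 1_{A_j}\ge\lambda^2/16\}$ on this circle. Equation (9) gives, by induction,

$$\mu(A_j)\ge\min\{(j+1)\lambda/2,\ 1-\lambda/2\}.$$

Hence $\mathbf 1_A*\mathbf 1_{A_{m-1}}\ge\lambda/2$ everywhere, and the $m$-fold circular convolution of $\mathbf 1_A$ is bounded below.

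In terms of convolution on the line, this says that $\sum_{j\in\mathbb Z}\mathbf 1_A^{*m}(t-jx)$ is bounded below. Since $\mathbf 1_A^{*m}$ is supported in $[0,mx]$, only terms with $|j|\le2m$ contribute when $|t|\le2$.

Set $f=|\varphi|^2\mathbf 1_{[-1,1]}$ and $g=\psi\bar\varphi\,\mathbf 1_{[-1,1]}$. For $h\in\{f,g\}$, define

$$\Gamma_h(t)=\sum_{j=0}^{2m}\int_{-1}^1h(x)^j\,h^{*m}(t-jx)\,dx.$$

Both functions are bounded and satisfy $\Gamma_h(-t)=\overline{\Gamma_h(t)}$. Restricting $x$ to $B\cup(-B)$ shows that $\Gamma_f$ is bounded below on $[-2,2]$.

**Recovering the phase.** Each summand of $\Gamma_f(t)$ integrates a product $\prod_r\varphi(s_r)$ against a weight of modulus at most one. There are at most $3m$ frequencies $s_r$. They sum to $t$ and are linear in $t$ and $m$ integration variables. The corresponding summand of $\Gamma_g(t)$ integrates $\prod_r\psi(s_r)$ against the same weight.

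Since $R\ge9m$, Equation (8) and the Cauchy–Schwarz inequality give

$$|\Gamma_g|^2\approx\Gamma_f^2,\qquad \Gamma_g(s)\Gamma_g(t)\Gamma_g(-s-t)\approx\Gamma_f(s)\Gamma_f(t)\Gamma_f(-s-t)$$

on $[-2,2]$ and $[-1,1]^2$, respectively. Lemma 11 then gives $\Gamma_g/\Gamma_f\approx e^{ibt}$ on $[-1,1]$ for some $b$.

For $u\in\mathbb R\cup\{\infty\}$, put

$$\varphi_u(t)=\mathbb E_P[e^{itX_1}\mathbf 1\{X_2-X_1\le u\}]=\int e^{itx}F(x+u)\,dP(x),$$

and define $\psi_u$ likewise. Lemma 9 gives $\psi_u(t)\Gamma_g(-t)\approx\varphi_u(t)\Gamma_f(-t)$. Therefore

$$\psi_u(t)\approx e^{ibt}\varphi_u(t)\quad\text{on }[-1,1],\text{ uniformly in }u. \tag{10}$$

The case $u=\infty$ is (i) for $T=1$.

**Coarser scales.** Multiplying the responses by $T\le1$ preserves $D$ and the inequality $\kappa_P(1)\ge\varepsilon$. There are thus numbers $b_T$, with $b_1=b$, such that $\psi(Tt)\approx e^{ib_TTt}\varphi(Tt)$ uniformly in $T$.

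If $T/2\le T'\le T$, both $b_T$ and $b_{T'}$ work at scale $T'$. Lemma 10 with $w(t)=|\varphi(T't)|$ gives $T'|b_T-b_{T'}|=o(1)$ uniformly. Summing this geometric bound along $1,1/2,1/4,\dots,T$ gives $T|b_T-b|=o(1)$ uniformly. This proves (i).

**Distribution functions.** Translate the laws so that $b=0$ and $P([0,1])=\varepsilon$. Let $k(x)=(\sin(x/4)/(x/4))^4$. It exceeds $1/2$ on $[0,1]$ and is $O(1/(1+x^4))$. Its Fourier transform is bounded and supported in $[-1,1]$.

Equation (10) with $u=\infty$ gives $\sup_y|\int k(x-y)\,d(P-Q)(x)|\to0$. Hence $\kappa_Q(1)\le C\varepsilon+o(1)$.

Put $I=\int k\,dP\ge\varepsilon/2$. We have $|F(x+u)-F(u)|\le(1+|x|)\varepsilon$ and $\int(1+|x|)k\,dP=O(\varepsilon)$. The corresponding bounds for $Q$ follow from the bound on $\kappa_Q(1)$. Thus, uniformly in $u$,

$$\begin{aligned}\int k(x)F(x+u)\,dP(x)&=IF(u)+O(\varepsilon^2),\\ \int k(x)G(x+u)\,dQ(x)&=IG(u)+O(\varepsilon^2)+o(1).\end{aligned}$$

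The left sides differ by $o(1)$, by Equation (10). Dividing by $I$ proves (ii). □

### B.3 ONE TRANSLATION FOR ALL DIRECTIONS

*Proof of Theorem 4.* **Smoothing.** Convolving both laws with $\mathcal N(0,\sigma^2I)$ does not increase $D$, because $\mathcal A$ is closed under translations of $(\mathbb R^d)^R$.

Suppose the smoothed laws are within distance $\eta<1$ for every $\sigma>0$. By tightness, nearly optimal translations stay bounded as $\sigma\to0$. Along a convergent subsequence, the bound $\eta$ passes to the original laws on halfspaces with null boundaries. It then extends to all halfspaces by monotone limits. We may therefore assume that all projections of $P$ and $Q$ have bounded positive densities.

**Directional shifts.** For $\theta\ne0$, let $J(\theta)>0$ be the unique length at which the concentration function of $\langle\theta,X\rangle$, with $X\sim P$, equals $\varepsilon$. Then $J(s\theta)=|s|J(\theta)$.

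On each line through the origin, choose $\theta$ with $J(\theta)=1$ and apply Lemma 12 to the projected laws. Extend the resulting shift $b(\theta)$ linearly along that line. With $Y\sim Q$, we have eventually, for all $\theta\neq0$,

$$\sup_u\big|\Pr(\langle\theta,X\rangle+b(\theta)\le u)-\Pr(\langle\theta,Y\rangle\le u)\big|\le C\varepsilon. \tag{11}$$

Uniformly over $J(\theta)\le1$, we also have

$$\psi(t\theta)\approx e^{itb(\theta)}\varphi(t\theta)\quad\text{on }[-1,1]. \tag{12}$$

**Exact contrasts.** If $D(P,Q)=0$, use a constant sequence. Equation (8) is then an identity. Near the origin, $\psi/\varphi$ is continuous, has modulus one, and is multiplicative. Hence it equals $e^{i\langle a,\cdot\rangle}$ there for some $a\in\mathbb R^d$.

Equation (12) and Lemma 10 give $b(\theta)\to\langle a,\theta\rangle$ for each $\theta$. Passing to the limit in Equation (11) proves (i).

**A finite obstruction.** For (ii), it suffices to show that, along any sequence with $D\to0$, there is eventually a vector $a$ with

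$$\langle a,\theta\rangle\ge b(\theta)-J(\theta)\quad\text{for all }\theta\ne0. \tag{13}$$

Indeed, using $\pm\theta$ gives $|\langle a,\theta\rangle-b(\theta)|\le J(\theta)$. Replacing $b(\theta)$ by $\langle a,\theta\rangle$ in Equation (11) then costs at most $\varepsilon$.

Suppose the system (13) is infeasible along a subsequence. The constraints for the coordinate vectors and their negatives define a compact box, so some finite subsystem is infeasible. Helly's theorem reduces it to at most $d+1$ constraints. Apply Farkas' lemma and absorb its positive multipliers into the vectors. After a common rescaling, we obtain at most $d+1$ nonzero vectors with

$$\sum_i\theta_i=0,\qquad\sum_iJ(\theta_i)=1,\qquad\sum_ib(\theta_i)>1. \tag{14}$$

**Covering the directions.** For each $i$, choose a slab $W_i$ with $P(W_i)=\varepsilon$ on which $\langle\theta_i,x\rangle$ lies in an interval of length $J(\theta_i)$. Membership in the slabs partitions $\mathbb R^d$ into at most $2^{d+1}$ cells. Call a cell *heavy* if its mass is at least $\varepsilon2^{-d-2}$.

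The other cells have total mass at most $\varepsilon/2$, so heavy cells carry mass at least $\varepsilon/2$ in every slab. By averaging, for any collection of these slabs, some heavy cell lies in at least a fraction $\varepsilon/2$ of them.

Repeatedly choose such a cell and remove the slabs containing it. After $\lceil2\varepsilon^{-1}\log(2+d\varepsilon)\rceil$ steps, at most $(d+1)/(2+d\varepsilon)\le1/\varepsilon$ slabs remain. Remove these one at a time. This partitions the indices into classes $I_1,\dots,I_q$, where $q\le R$ if $C_0$ is large. The slabs in each class contain a common heavy cell.

**Adding the phases.** For a nonempty subset $I$ of a class, put $\theta_I=\sum_{i\in I}\theta_i$. On the heavy cell of that class, $\langle\theta_I,X\rangle$ lies in an interval of length at most one.

The product of $\varphi(t\theta_I)$ over all such $I$ is the characteristic function of a sum of at most $2^{d+1}$ independent variables. This sum lies in an interval of length $2^{d+1}$ with probability bounded below. Its concentration on unit intervals is therefore bounded below. By Equation (7), there is a set $E\subset[-1,1]$, with measure bounded below, on which every $|\varphi(t\theta_I)|$ is bounded below.

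On $E$, the ratios $r_I(t)=\psi(t\theta_I)/\varphi(t\theta_I)$ are bounded. Equation (8) with two, three and $q$ replicates gives

$$|r_I|^2\approx1,\qquad r_I\,r_{\{i\}}\approx r_{I\cup\{i\}},\qquad\prod_{j=1}^qr_{I_j}\approx1.$$

The middle relation applies when $i\notin I$ belongs to the same class as $I$. The last uses $\sum_j\theta_{I_j}=0$.

By Equation (12), $r_{\{i\}}(t)\approx e^{itb(\theta_i)}$. Induction within each class now yields $\exp(it\sum_jb(\theta_j))\approx1$ on $E$. Lemma 10 gives $\sum_jb(\theta_j)\to0$, contradicting Equation (14). □

## C CONSTRUCTIONS FOR THE LOWER BOUNDS

### C.1 EQUAL DIFFERENCE LAWS

Let $k(x)=R^{-1}(\sin(\pi x/R)/(\pi x/R))^2$. This is a density whose Fourier transform is supported in $[-2\pi/R,2\pi/R]$. Let $P_y$ put mass $k(j+y)$ at $j+y$ for each $j\in\mathbb Z$.

For $q\le R$ and integers $n_1,\dots,n_q$, the Fourier transform of $\prod_rk(x+n_r)$ is continuous and supported in $[-2\pi,2\pi]$. Poisson summation gives

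$$\sum_{j\in\mathbb Z}\prod_{r=1}^qk(j+y+n_r)=\int\prod_{r=1}^qk(x+n_r)\,dx.$$

The case $q=1$ shows that $P_y$ is a probability law. The case $q=R$ shows that its difference law does not depend on $y$.

The law $P_0$ is symmetric with an atom of mass $1/R$ at zero, so its distribution function stays at least $1/(2R)$ away from $1/2$. The distribution function of every translate of $P_{1/2}$ takes the value $1/2$. Placing these laws on a coordinate axis gives $\mathsf{Id}(R,d)\ge1/(2R)$. □

### C.2 MISSED ATOMS

*Proof of Proposition 7.* Put

$$s=\Big\lfloor\log_4\frac{d-1}{2R}\Big\rfloor\ge1,\qquad B=\lceil R/s\rceil+1\le2R.$$

Take $B$ disjoint blocks of $2s$ labels. Assign a coordinate to each $s$-element subset of each block. This uses $B\binom{2s}{s}\le d-1$ coordinates. Set any others to zero, and take $\ell=(1,\dots,1)$.

To generate $K$, draw one label uniformly. Set a coordinate to zero if its subset contains the label. Otherwise draw it independently from $\mathcal N(0,1)$. Every coordinate has an atom of mass at least

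$$\frac1{2B}\ge c\min\{1,s/R\},\qquad\text{and}\qquad s\ge c\log(2+d/R).$$

Condition on the labels of $R$ draws. Some block receives fewer than $s$ of them, so one of its subsets contains none. The corresponding coordinate consists of $R$ independent standard normals, independent of all other coordinates.

Adding $2b$ to these $R$ values preserves the differences and turns the minus version of (5) into the plus version. By Pinsker's inequality, it changes their joint law by at most $b\sqrt R$ in total variation. Averaging over the labels gives $\tau\le b\sqrt R$. □

### C.3 CONFUSED ATOMS

*Proof of Proposition 8.* Take $b=1/2$, and let the coordinates of $K$ be independent with

$$\Pr(K_i=j)=p\Big(\frac{1-p}{1+p}\Big)^{|j|},\qquad j\in\mathbb Z.$$

**Hidden bits.** Let $\pi$ be the law of a row $(K_i^{(1)},\dots,K_i^{(R)})$, and put

$$\omega'=\sum_{k\in\mathbb Z^R}\min\{\pi(k),\pi(k+\mathbf 1)\}.$$

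The one-step likelihood ratio is $(1-p)/(1+p)$ for $j\ge0$ and its reciprocal for $j<0$. Also $\Pr(K_i\ge0)=(1+p)/2$. For independent uniform signs $\sigma_r$, it follows that

$$\omega'=\mathbb E\min\Big\{\prod_r(1+p\sigma_r),\prod_r(1-p\sigma_r)\Big\}=(1-p^2)^{R/2}\,\mathbb E\,e^{-|\sum_r\sigma_r|\operatorname{artanh}p}\ge\omega.$$

The last step is Jensen's inequality.

Draw $k$ with probability $\min\{\pi(k),\pi(k+\mathbf 1)\}/\omega'$ and add $B\mathbf 1$, where $B$ is an independent fair bit. The resulting law, multiplied by $\omega'$, is dominated by $\pi$. We can therefore generate each row in this way with probability $\omega'$, and from a residual law otherwise. The bits do not affect any difference.

Put $m=\lfloor(d-1)\omega/2\rfloor$. By the Chernoff bound, at least $m$ rows carry a bit, except with probability at most $e^{-m/4}$. Condition on everything except the first $m$ bits, and relabel their rows $1,\dots,m$. The conditional total variation distance in (5) is then

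$$\operatorname{TV}(W,W+1),\qquad W=\sum_{i=1}^m\ell_iB_i.$$

**Smoothing by a subset sum.** Choose all weights independently and uniformly from $\{1,\dots,L\}$, where $L=\lceil(4/3)^{m/3}\rceil$, independently of the rows. Let $w$ be the mass function of $W$ given the weights. Parseval's identity gives

$$\sum_j\big(w(j)-w(j-1)\big)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{it}|^2\prod_{r=1}^m\frac{1+\cos(\ell_rt)}2\,dt.$$

For $2\pi/L\le|t|\le\pi$, summing a geometric series gives $|\mathbb E\cos(\ell_rt)|\le\pi/(L|t|)\le1/2$. For smaller $|t|$, use $|1-e^{it}|\le|t|$. The expectation of the display is therefore at most $C\{L^{-3}+(3/4)^m\}$.

The sum has at most $mL+2$ nonzero terms. By the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{TV}(W,W+1)^2\le C(m+1)(3/4)^{2m/3}.$$

Convexity of total variation now gives $\mathbb E_\ell\,\tau\le Ce^{-cm}$. Since $m\ge d\omega/4-1$, some fixed choice of $\ell$ satisfies Equation (6). □
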